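# A necessary and sufficient mixing condition for linear wavelet deconvolution with dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of a bounded, compactly supported density from observations with ordinary smooth errors. The signal and the errors are two independent sequences, and both may be serially dependent. Only their sum is assumed to be strongly mixing, with bounded bivariate densities. Let $A_n$ be the $n$-th partial sum of a given nonincreasing bound on the mixing coefficients. If the error density dominates a multiple of a Gaussian density, as the Laplace density does, the linear wavelet estimator keeps the *i.i.d.* rate over Besov balls with $p\ge2$ and large radius if and only if $A_n=O(\ln n/\ln\ln n)$. If the error density is compactly supported and positive at the origin, the condition becomes $A_n=O(\ln n)$. In particular, summability is not necessary. For symmetric gamma errors of order $\delta\ge2$ and smoothness $s>1$, we also prove that no estimator at all keeps the *i.i.d.* rate unless $A_n=O(\ln n)$.

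**Key words and phrases:** Deconvolution, Dependent errors, Strong mixing, Lower bounds, Wavelets.

**AMS 2000 Subject Classifications:** 62G07, 62G20, 60G10.

## 1 Introduction

We observe $Y_1,\dots,Y_n$ from a strictly stationary process of the form
$$Y_v=X_v+\epsilon_v,\qquad v\in\mathbb Z, \tag{1.1}$$
where the sequences $(X_v)$ and $(\epsilon_v)$ are independent of each other. Every $X_v$ has the unknown density $f$. Every $\epsilon_v$ has the known density $g$, whose Fourier transform decays like $|t|^{-\delta}$. We wish to recover $f$ under the mean integrated square error (MISE).

For *i.i.d.* data and a density of smoothness $s$, the optimal rate is $n^{-2s/(2s+2\delta+1)}$; see [6] and [7]. Dependent data are treated in [10], [2], [8] and [14], among others. Chesneau [1] allows the errors to be dependent and puts the mixing assumption on $(Y_v)$ alone. He shows that the linear wavelet estimator of [7] keeps the *i.i.d.* rate under a condition that forces the strong mixing coefficients $a_m$ to be $o(m^{-2})$. Integrating a covariance inequality, as in [12, Chapter 1] or [2], multiplies the *i.i.d.* variance by at most $C(1+\sum_{m\le n}a_m)$, so summability is enough. For *i.i.d.* errors and a mixing signal, [2, Proposition 4.1 and Remark 4.1] even allow partial sums of order $n^{2\delta/(2s+2\delta+1)}$. Non-summable coefficients also appear in [3], where the complexity of the function class compensates for them.

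We determine how far the mixing condition of [1] can be weakened. Let $A_n$ be the $n$-th partial sum of a nonincreasing bound on $(a_m)$. Under the other assumptions of [1], recalled in Section 2, we obtain three results.

1. The usual variance factor $1+A_n$ is not sharp in (1.1). If the bound on $a_m$ is $O(m^{-3/4})$, the factor can be replaced by $1+A_n\ln\ln n/\ln n$, and by $1+A_n/\ln n$ for bounded errors. The gain comes from the independence of the two sequences and the compact support of $f$.
2. These factors give the exact condition for the linear wavelet estimator to keep the *i.i.d.* rate over Besov balls with $p\ge2$. It is $A_n=O(\ln n/\ln\ln n)$ if $g$ has a Gaussian minorant, and $A_n=O(\ln n)$ if $g$ has compact support and $g(0)>0$.
3. For symmetric gamma errors with $\delta\ge2$ and for $s>1$, the condition $A_n=O(\ln n)$ is necessary for every estimator. Moreover, every bound $m^{-a}$ with $a<1$ costs a power of $n$, unlike the case of *i.i.d.* errors.

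For arbitrary estimators, a factor $\ln\ln n$ thus remains between our sufficient and necessary conditions. The lower bounds use errors with long memory that is almost invisible in $(Y_v)$, except during rare stretches of the signal.

Section 2 states the assumptions. Sections 3 and 4 introduce the function classes and the estimators. Section 5 contains the results and Section 6 their proofs.

## 2 Assumptions on the model

### 2.1 Assumptions on $f$ and $g$

Fix $\Omega>0$ and $M>0$. We assume that
$$\operatorname{supp}f\subset[-\Omega,\Omega],\qquad \|f\|_\infty\le M. \tag{2.1}$$
Write $\mathcal Fh(t)=\int h(y)e^{-ity}dy$. We assume that, for some $\delta>1$ and all $t\in\mathbb R$,
$$|\mathcal Fg(t)|\ge c(1+|t|)^{-\delta},\qquad |(\mathcal Fg)^{(l)}(t)|\le C(1+|t|)^{-\delta-l},\quad l=0,1,2. \tag{2.2}$$
Then $g$ is bounded and continuous. For $n\ge16$, set
$$T_n=\begin{cases}\ln n&\text{if $g$ has compact support,}\\ \ln n/\ln\ln n&\text{otherwise.}\end{cases}$$

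Each lower bound uses one of the following additional conditions.

- **(G1)** $g$ has compact support and $g(0)>0$.
- **(G2)** $g(x)\ge ce^{-Cx^2}$ on $\mathbb R$, for some $c,C>0$.
- **(G3)** $\mathcal Fg(t)=(1+t^2)^{-\delta/2}$ with $\delta\ge2$ (symmetric gamma errors).

The Laplace density satisfies (G3) with $\delta=2$. Under (G3), $g$ is the convolution of the Laplace density with a probability measure, so $g(x)\ge ce^{-|x|}$ and (G2) holds. For an example of (2.2) and (G1), take $g$ proportional to $e^{-|x|}(h\star h)(x)$, where $h$ is an even, smooth, compactly supported density.

### 2.2 Dependence assumptions

For $m\ge1$, let
$$a_m=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,$$
the supremum being over $A\in\sigma(Y_v,v\le0)$ and $B\in\sigma(Y_v,v\ge m)$. We fix a nonincreasing sequence $(\bar a_m)$ in $[0,1]$, put $A_n=\sum_{m\le n}\bar a_m$, and assume that
$$a_m\le\bar a_m,\qquad m\ge1. \tag{2.3}$$
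We also assume that $(Y_0,Y_m)$ has a density $q_m$ such that
$$\|q_m\|_\infty\le M,\qquad m\ge1. \tag{2.4}$$
Since the marginal density $q=f\star g$ is bounded, this is condition (2.6) of [1] in the form used in its proofs, up to the value of the constant.

## 3 Wavelets and Besov balls

Let $s>0$ and $p,r\in[1,\infty]$. Let $\phi$ and $\psi$ be Daubechies wavelets of class $\mathcal C^{N_0}$, for an integer $N_0>\max(s,\delta+1)$. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, and define $\psi_{j,k}$ likewise. Let $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. The ball $B^s_{p,r}(M)$ is defined by
$$\|\alpha_{0,\cdot}\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^r}\le M .$$
We denote by $\mathcal P$ the set of all laws in the model (1.1) that satisfy (2.1), (2.3), (2.4) and $f\in B^s_{p,r}(M)$.

## 4 Estimators

Let $\Lambda_j$ be the set of $k$ for which the support of $\phi_{j,k}$ meets $[-\Omega,\Omega]$. The linear estimator of [7] and [1] at level $j\ge0$ is
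$$\hat f_j=\sum_{k\in\Lambda_j}\hat\alpha_{j,k}\phi_{j,k},\qquad \hat\alpha_{j,k}=\frac1n\sum_{v=1}^n\Phi_{j,k}(Y_v),$$
where
$$\Phi_{j,k}(y)=\frac1{2\pi}\int\frac{\overline{\mathcal F\phi_{j,k}(t)}}{\mathcal Fg(t)}e^{-ity}dt .$$
By Parseval's identity, $\mathbb E\hat\alpha_{j,k}=\alpha_{j,k}$. We study
$$R_n^{\rm lin}=\inf_{j\ge0}\sup_{\mathcal P}\mathbb E\int_{-\Omega}^{\Omega}(\hat f_j-f)^2,\qquad R_n=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\int_{-\Omega}^{\Omega}(\hat f-f)^2,$$
where the last infimum is over all estimators based on $Y_1,\dots,Y_n$.

## 5 Upper and lower bounds

Throughout, (2.2) holds and
$$\gamma=\frac{2s}{2s+2\delta+1}.$$
In Theorems 5.2 and 5.3, $M$ exceeds a constant that depends only on $\Omega,g,s,p,r$ and the wavelets.

**Theorem 5.1 (Upper bound for $\hat f_j$)** *Let $p\ge2$ and $\bar a_m=O(m^{-3/4})$. Choose $j$ such that $2^{j(2s+2\delta+1)}\asymp n/(1+A_n/T_n)$. Then*
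$$\sup_{\mathcal P}\mathbb E\int_{-\Omega}^{\Omega}(\hat f_j-f)^2\le C\Big(\frac{1+A_n/T_n}{n}\Big)^{\gamma}.$$

**Theorem 5.2 (Exact condition for $\hat f_j$)** *Let $p\ge2$ and assume (G1) or (G2).*

*(i) For every nonincreasing $(\bar a_m)$,*
$$R_n^{\rm lin}=O(n^{-\gamma})\quad\Longleftrightarrow\quad A_n=O(T_n).$$

*(ii) If $\bar a_m\asymp m^{-a}(\ln m)^b$ as $m\to\infty$, with $3/4<a\le1$ and $b\in\mathbb R$, then $R_n^{\rm lin}\asymp((1+A_n/T_n)/n)^\gamma$.*

When $A_n=O(T_n)$, the level used in [1] works without change. For Laplace errors, the non-summable bound $\bar a_m\asymp1/(m\ln\ln m)$ therefore preserves the rate of the linear estimator, whereas $\bar a_m=1/m$ does not. Under (G1), $\bar a_m=1/m$ does preserve it.

**Theorem 5.3 (Lower bounds for all estimators)** *Assume (G3), and let $s>1$ and $p\ge1$.*

*(i) If $R_n=O(n^{-\gamma})$, then $A_n=O(\ln n)$.*

*(ii) If $\bar a_m\asymp(\ln m)^b/m$ with $b\ge0$, then $R_n\ge c((\ln n)^b/n)^\gamma$ for large $n$.*

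*(iii) If $\bar a_m\asymp m^{-a}$ with $0<a<1$, then $R_n\ge c(n\ln n)^{-2s/(s+s/a+2\delta+1)}$ for large $n$.*

In case (ii) with $p\ge2$, the three theorems give
$$c\Big(\frac{(\ln n)^b}{n}\Big)^\gamma\le R_n\le R_n^{\rm lin}\asymp\Big(\frac{(\ln n)^b\ln\ln n}{n}\Big)^\gamma .$$
In particular, the rate $((\ln n)^{1+1/\theta}/n)^\gamma$ of the hard thresholding estimator in [1, Theorem 5.2] is out of reach for every estimator once $b>1+1/\theta$.

We do not know whether another estimator removes the factor $\ln\ln n$, and we do not claim that the exponent in (iii) is sharp. The upper bound does not need $(X_v)$ or $(\epsilon_v)$ to be stationary. In all the lower bounds, both are stationary.

## 6 Proofs

The positive constants $c$ and $C$ may vary from line to line. They do not depend on $n,j,k,L,L_0$ or on the law in $\mathcal P$. We write $\delta_y$ for the unit mass at $y$, and $\mathcal N_\sigma$ for the centered normal density with variance $\sigma$.

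### 6.1 Auxiliary results

We use three known facts. The first follows from (2.2) by two integrations by parts.

**Lemma 6.1 ([7, Lemma 6]; see also [1, Lemma 6.1])** *With $K=2^j$,*
$$|\Phi_{j,k}(y)|\le CK^{\delta+1/2}(1+|Ky-k|)^{-2}.$$

**Lemma 6.2 ([11, Lemma 2])** *Let $S,S'$ be centered, bounded random vectors in a Hilbert space, whose $\sigma$-fields have strong mixing coefficient $\alpha$. Let $Q,Q'$ be the upper tail quantile functions of their norms. Then $|\mathbb E\langle S,S'\rangle|\le C\int_0^\alpha QQ'$, with an absolute constant $C$.*

If $S$ and $S'$ have the same law, it follows that, for every $\lambda>0$,
$$|\mathbb E\langle S,S'\rangle|\le C\alpha\lambda+C\,\mathbb E\big(\|S\|^2\mathbb I_{\{\|S\|^2>\lambda\}}\big). \tag{6.1}$$

**Lemma 6.3 (Cartan's estimate)** *Let $F$ be entire, with $|F(z)|\le e^{A|z|}$. Let $T\ge2$, and suppose that $|F(t_0)|\ge e^{-T}$ for some $t_0\in[-T,T]$. Then, for $0<\rho\le1$, we have $|F|\ge\exp(-C_AT\ln(2/\rho))$ on $[-T,T]$ outside a set of measure at most $\rho T$.*

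Indeed, by [9, Chapter I, Theorem 11], an entire $G$ with $G(0)=1$ satisfies, for $0<\eta\le3e/2$,
$$\ln|G(z)|\ge-\Big(2+\ln\frac{3e}{2\eta}\Big)\ln\max_{|z'|=2eR}|G(z')|$$
for $|z|\le R$, outside discs whose radii sum to at most $4\eta R$. Take $G=F(t_0+\cdot)/F(t_0)$, $R=2T$ and $\eta=\rho/16$.

#### Variance bounds

The joint fluctuation of the signal and the errors is measured by
$$I(t)=\sum_{v=1}^L\big(e^{-itX_v}-\mathcal Ff(t)\big)\big(e^{-it\epsilon_v}-\mathcal Fg(t)\big).$$
Although neither sequence is assumed to be mixing, $I(t)$ is controlled by the squares of the mixing coefficients of $(Y_v)$.

**Proposition 6.1** *If $\bar a_m=O(m^{-3/4})$, then $|\mathcal Fq(t)|^4\,\mathbb E|I(t)|^4\le CL^{5/2}$ for all real $t$.*

**Proof of Proposition 6.1.** Let $(X',\epsilon')$ be an independent copy of the pair of sequences $(X,\epsilon)$. Then $X+\epsilon'$ and $X'+\epsilon$ are independent copies of $Y$. Set
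$$W_v=e^{-it(X_v+\epsilon'_v)}-\mathcal Fq(t),\qquad W'_v=e^{-it(X'_v+\epsilon_v)}-\mathcal Fq(t).$$
Since $\mathcal Fq=\mathcal Ff\,\mathcal Fg$, we have
$$\mathbb E\Big(\sum_{v=1}^LW_vW'_v\,\Big|\,X,\epsilon\Big)=\mathcal Fq(t)\,I(t).$$
Jensen's inequality and the independence of $W$ and $W'$ give
$$|\mathcal Fq(t)|^4\,\mathbb E|I(t)|^4\le\sum_{v_1,\dots,v_4}\big|\mathbb E\big(W_{v_1}W_{v_2}\overline W_{v_3}\overline W_{v_4}\big)\big|^2 .$$
Order the four indices. Let $m_1,m_2,m_3$ be the successive gaps and $m$ the largest, and put $a_0=1$. Splitting at the largest gap, as in [4], bounds the modulus of the expectation by $C(a_m+a_{m_1}a_{m_3})$. The sum is therefore at most
$$CL\sum_{m=0}^L(m+1)^2a_m^2+CL^2\Big(\sum_{m\ge0}a_m^2\Big)^2\le CL^{5/2}.\qquad\square$$

**Proposition 6.2** *Let $\bar a_m=O(m^{-3/4})$. There are $c_0,C_1>0$ such that, for large $L$ and $T=c_0T_L$, the variable*
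$$N=\sup_y\#\{1\le v\le L:|Y_v-y|\le1/T\}$$
*satisfies $\mathbb P(N>C_1L/T)\le CL^{-5/4}$.*

**Proof of Proposition 6.2.** The function $\chi(x)=\int_{-1}^1(1-|t|)e^{-itx}dt$ is nonnegative, exceeds $1/2$ on $[-1,1]$, and has integral $2\pi$. We have
$$\sum_ve^{-itY_v}=I(t)+\mathcal Fg(t)\sum_ve^{-itX_v}+\mathcal Ff(t)\sum_ve^{-it\epsilon_v}-L\,\mathcal Fq(t).$$
Integrate this identity against $T^{-1}(1-|t|/T)e^{ity}$ over $[-T,T]$. The left side becomes $\sum_v\chi(T(Y_v-y))$. The second term on the right becomes
$$\sum_v\int\chi(T(X_v+x-y))g(x)dx\le2\pi L\|g\|_\infty/T.$$
The third is at most $2\pi LM/T$ for the same reason, and the last is nonpositive. Hence
$$N\le\frac2T\int_{-T}^T|I|+\frac{CL}T .$$
It remains to bound the probability of the event $E=\{\int_{-T}^T|I|>5L\}$.

Let $\mathcal G=\{|t|\le T:|\mathcal Fq(t)|\ge L^{-1/20}\}$. We claim that, for small $c_0$,
$$E\subset\Big\{\int_{\mathcal G}|I|\ge L^{99/100}\Big\}. \tag{6.2}$$

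*Unbounded errors.* Apply Lemma 6.3 to $\mathcal Ff$, with $t_0=0$ and $\rho=1/T$. Since $T\ln(2T)\le c_0\ln L$, this and (2.2) show that $[-T,T]\setminus\mathcal G$ has measure at most $1$. As $|I|\le4L$, (6.2) follows.

*Bounded errors.* The same argument with $\rho=1$ shows that $\mathcal G$ has measure at least $T$. Now $F=I/(4L)$ is also entire, with $|F(z)|\le e^{A|z|}$ for a fixed $A$. On $E$, we have $|F(t_0)|\ge1/(2T)$ for some $t_0\in[-T,T]$. By Lemma 6.3, $|I|\ge Le^{-CT}$ outside a set of measure $T/2$. This proves (6.2) for small $c_0$.

By (6.2), the inequalities of Markov and Hölder, and Proposition 6.1,
$$\mathbb P(E)\le CT^4L^{5/2+1/5-99/25}\le CL^{-5/4}.\qquad\square$$

**Proposition 6.3** *Let $\bar a_m=O(m^{-3/4})$ and fix $c_*>0$. If $n$ is large and $n^{c_*}\le K=2^j\le n$, then*
$$\sum_{k\in\Lambda_j}\mathbb V(\hat\alpha_{j,k})\le C\frac{K^{2\delta+1}}n\Big(1+\frac{A_n}{T_n}\Big).$$

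**Proof of Proposition 6.3.** Consider the vectors
$$Z_v=K^{-\delta-1/2}\big(\Phi_{j,k}(Y_v)-\alpha_{j,k}\big)_{k\in\Lambda_j},\qquad S_L^{(i)}=\sum_{v=iL+1}^{(i+1)L}Z_v,\qquad S_L=S_L^{(0)},$$
with the Euclidean norm $\|\cdot\|$. By Lemma 6.1, $\|Z_v\|_{\ell^1}\le C$ and $\|\Phi_{j,k}\|_1\le CK^{\delta-1/2}$. With (2.4), this gives $|\mathbb E\langle Z_0,Z_m\rangle|\le C/K$ for $m\ne0$. Hence
$$V(L)=L^{-1}\mathbb E\|S_L\|^2\qquad\text{and}\qquad W(L)=2V(2L)-V(L)$$
are bounded for $L\le K$.

In $W(L)$, the weight of $\mathbb E\langle Z_0,Z_m\rangle$ is $\min(1,(2-|m|/L)_+)$. Comparing weights gives
$$W(2L)-W(L)=L^{-1}\mathbb E\big\langle S_L,\,2S_L^{(2)}+S_L^{(3)}\big\rangle .$$
Let $K\le L\le n$, and take $T$ and $N$ from Proposition 6.2. Since $T\le K$, Lemma 6.1 yields
$$\|S_L\|^2\le\|S_L\|_{\ell^1}\|S_L\|_{\ell^\infty}\le CL(N+L/K).$$
So $\|S_L\|^2$ is always at most $CL^2$, and it exceeds $CL^2/T$ with probability at most $CL^{-5/4}$. By (6.1),
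$$|W(2L)-W(L)|\le C\big(L\bar a_L/T_L+L^{-1/4}\big).$$
Sum this over the powers of two in $[K,n]$. There $T_L\ge cT_n$, and the sum of the terms $L\bar a_L$ is at most $2A_n$. Thus $W(L)\le C(1+A_n/T_n)$ for every power of two $L\le n$. The same bound holds for $V$, because $V(2L)=(V(L)+W(L))/2$.

Finally, the binary expansion of $n$ and Minkowski's inequality give $\mathbb E\|S_n\|^2\le Cn(1+A_n/T_n)$. The sum of the variances equals $K^{2\delta+1}n^{-2}\mathbb E\|S_n\|^2$. $\square$

#### A family of dependent models

Rare long stretches are a classical way to show that a mixing condition is sharp; see [5]. Here they must be produced by two independent sequences. We therefore let the errors spend a fixed fraction of the time in long stretches, which the signal reveals only rarely.

Call a pair of integers $1\le L_0\le L$ *admissible* if
$$(L\bar a_{L_0}/L_0)^2\le\bar a_{10L}\qquad\text{and}\qquad\bar a_{10L}\ge L^{-2}.$$
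Let $\kappa$ be a small absolute constant. Define $\nu_\ell$ by $\ell\nu_\ell=\kappa(\bar a_\ell-\bar a_{\ell+1})$ for $L_0\le\ell<L$, and $L\nu_L=\kappa\bar a_L$. Put
$$\eta=\sum_\ell\ell\nu_\ell=\kappa\bar a_{L_0},\qquad \Sigma=\sum_\ell\ell^2\nu_\ell=\kappa\sum_{m=1}^L\bar a_{\max(m,L_0)},\qquad\tau=\frac{2L}{6L+1}.$$

Given *i.i.d.* uniform variables indexed by $\mathbb Z$, call $v$ a *center* if its variable is the largest within distance $3L$. Centers have frequency $1/(6L+1)$ and are more than $3L$ apart. We use two independent sets of centers, with independent marks.

- **Signal.** With probability $(6L+1)\nu_\ell$, a center $v$ of the first set opens the *window* $\{v,\dots,v+\ell-1\}$. The window receives a label $x$ with density $\mu_\ell$. The total probability of opening a window is $\varpi\le7\kappa\sqrt{\bar a_{10L}}$.
- **Errors.** Every center $v$ of the second set opens the *episode* $\{v,\dots,v+2L-1\}$. The episode receives a label $z$ with density $\xi$.

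A window meets at most one episode, and an episode meets at most one window.

Given these latent variables, all the $X_v$ and $\epsilon_v$ are independent. The density of $X_v$ is $F_x$ in a window labelled $x$, and $f_0$ elsewhere. The law of $\epsilon_v$ is $G_z$ in an episode labelled $z$, and $G_*$ elsewhere. The two sequences are stationary and independent. Their marginal laws are, respectively,
$$(1-\eta)f_0+\sum_\ell\ell\nu_\ell\int F_x\,\mu_\ell(x)dx\qquad\text{and}\qquad(1-\tau)G_*+\tau\int G_z\,\xi(z)dz. \tag{6.3}$$

**Proposition 6.4** *Let $(L_0,L)$ be admissible, with $L$ large, and put $q_0=f_0\star g$. Suppose that the second law in (6.3) is $g$, and that $\|f_0\star G-q_0\|_1\le L^{-3}$ for $G=G_*$ and all $G=G_z$. Then (2.3) holds, and*
$$\|q_m\|_\infty\le\|g\|_\infty\big(\|f_0\|_\infty+\eta\sup_x\|F_x\|_\infty\big),\qquad m\ge1.$$

**Proof of Proposition 6.4.** The latent variables can be represented by an *i.i.d.* sequence $\theta=(\theta_w)_{w\in\mathbb Z}$. Given $\theta$, the $Y_v$ are independent, and the density of $Y_v$ depends only on the $\theta_w$ with $|w-v|\le5L$. So $a_m=0$ for $m>10L$.

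Let $m\le10L$, and let $A,B$ be as in the definition of $a_m$. Put $P_A=\mathbb P(A\mid\theta)$. Define $\tilde P_A$ in the same way, after replacing the conditional density of $Y_v$ by $q_0$ for $v\in(-10L,0]$. Define $P_B$ and $\tilde P_B$ likewise, with the interval $[m,m+10L)$. Then $\tilde P_A$ is independent of $(P_B,\tilde P_B)$, and $\tilde P_B$ is independent of $(P_A,\tilde P_A)$. Therefore
$$\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)=\operatorname{Cov}(P_A,P_B)=\operatorname{Cov}(P_A-\tilde P_A,P_B-\tilde P_B).$$

Let $E_1$ and $E_2$ be the events that a window meets the first and the second interval. Then
$$|P_A-\tilde P_A|\le\mathbb I_{E_1}+10L^{-2},\qquad|P_B-\tilde P_B|\le\mathbb I_{E_2}+10L^{-2}.$$
Only a bounded number of centers are involved, so $\mathbb P(E_i)\le C\varpi$. On $E_1\cap E_2$, either two of these centers open windows, or one window contains $[0,m]$. The latter has probability $\sum_\ell(\ell-m)_+\nu_\ell\le\kappa\bar a_m$. Hence, for small $\kappa$ and large $L$,
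$$a_m\le\kappa\bar a_m+C\kappa^2\bar a_{10L}+CL^{-4}\le\bar a_m .$$

For the last claim, bound the conditional density of $Y_0$ by the supremum of that of $X_0$. Averaging over the latent variables of the errors then bounds the conditional density of $Y_m$ by $\|g\|_\infty$. $\square$

Both lower bounds use the following objects. Fix a small $d\le\min(\Omega,1)/11$. Let $\beta$ and $\mu_0$ be smooth densities with supports $[-10d,10d]$ and $[-5d,5d]$, positive in the interior. For large $T$, let $U$ be the uniform density on $[-1/T,1/T]$, and set
$$J=\lfloor dT\rfloor,\qquad f_0=\beta\star U^{\star J},\qquad \mathrm{III}_z=\frac1T\sum_{i\in\mathbb Z}\delta_{z+i/T}.$$
Uniformly in $T$, each derivative of $f_0$ is bounded and $f_0\ge c$ on $[-8d,8d]$. Since $T^{-1}\sum_iU(\cdot+i/T)=1$ almost everywhere, the functions $w=w_0\star U^{\star J}$ used below satisfy
$$\int w\,d\mathrm{III}_z=\int w\qquad\text{for all }z. \tag{6.4}$$
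Finally, $u_h$ denotes the uniform density on $[-h,h]$.

**Proposition 6.5** *Assume (G1) or (G2). Let $(L_0,L)$ be admissible, with $L$ large and $\bar a_{L_0}\le L^{-1/2}$. If $2L\le n\le3L$, then*
$$R_n^{\rm lin}\ge c\Big(\frac{1+\Sigma/T_n}{n}\Big)^\gamma.$$

**Proof of Proposition 6.5.** *The model.* Let $T=C_2T_L$, with $C_2$ large. Under (G1), take $d$ so small that $g\ge c$ on $[-4d,4d]$, and let $w_0=c\,\mathbb I_{[-3d,3d]}$. Under (G2), let $w_0=c\,\mathcal N_\sigma$ with $\sigma$ and $c$ small. In both cases $w=w_0\star U^{\star J}$ satisfies $w\le g$, and $w\ge c$ on $[-2d,2d]$.

Take $h=L^{-1/2}$, $F_x=u_h(\cdot-x)$ and $\mu_\ell=\mu_0$. Let $\xi$ be uniform on $[0,1/T]$, and set
$$G_*=g,\qquad G_z=g+H_z,\qquad H_z=w\,\mathrm{III}_z-w .$$
By (6.4), $G_z$ is a probability measure. The average of $H_z$ is zero, so the errors have density $g$. The signal has density $(1-\eta)f_0+\eta\,u_h\star\mu_0$, each derivative of which is uniformly bounded.

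*Verification of (2.3) and (2.4).* Let $e_l(y)=e^{2\pi ilTy}$. The map $z\mapsto(U^{\star J}\star H_z)(y)$ is continuous and $1/T$-periodic, with mean zero. Its other Fourier coefficients are the values at $y$ of
$$U^{\star J}\star(we_l)=e_l\cdot\big((U\bar e_l)^{\star J}\star w\big),\qquad l\ne0 .$$
The function $U\bar e_l$ has a primitive supported in $[-1/T,1/T]$, with $\mathbb L^1$ norm at most $1/(\pi|l|T)$. Consequently
$$\|f_0\star H_z\|_1\le\|w^{(J)}\|_1\sum_{l\ne0}(\pi|l|T)^{-J}.$$
Differentiating the $J$ factors $U$ gives $\|w^{(J)}\|_1\le T^J$, so the right side is $O(e^{-cT})$. Under (G2), the $\mathbb L^2$ norm of the Hermite polynomials gives the better bound $\|w^{(J)}\|_1\le(J/\sigma)^{J/2}$, so the right side is $O(e^{-cT\ln T})$. In both cases it is at most $L^{-3}$ for large $C_2$. As $\eta/h\le1$, Proposition 6.4 shows that the model belongs to $\mathcal P$.

*The variance.* Let $K=2^j$ with $T^2\le K\le\sqrt L$, and put $\tilde\Phi=\Phi_{j,k}\star u_h$. Since $h\le1/K$, the function $\tilde\Phi$ obeys the bound of Lemma 6.1. By (2.2) and Plancherel's identity restricted to $|t|\le K$, we have $\|\tilde\Phi\|_2^2\ge cK^{2\delta}$. Hence
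$$\int_{|y-k/K|\le1/(2T)}\tilde\Phi^2(y)\,dy\ge cK^{2\delta}. \tag{6.5}$$

Condition on all the latent variables except the labels of the episodes. Then $\mathbb E(n\hat\alpha_{j,k}\mid\theta)$ is a constant plus a sum of independent centered terms, one for each episode. Consider an episode that contains a window of length $\ell$ and label $x$, with this window inside $[1,n]$. Its term is
$$\ell\int\tilde\Phi(x+y)H_z(dy)+O(L^{-2}K^{\delta+1/2}).$$
Suppose that $|k/K-x|\le d$. By periodicity, we may take $z$ uniform on the interval of length $1/T$ centered at $k/K-x$. The atoms of $H_z$ other than $z$ contribute $O(TK^{\delta-3/2})$ to the integral, and its continuous part contributes $O(K^{\delta-1/2})$. The term thus equals
$$\ell\big(T^{-1}w(z)\tilde\Phi(x+z)+O(K^{\delta-1/2})\big).$$
By (6.5), its mean square is at least $c\ell^2K^{2\delta}/T$.

This holds for at least $dK$ values of $k$, all satisfying $|k|\le6dK$. A window lies inside an episode with probability at least $1/6$, so the expected number of such windows of length $\ell$ is at least $cn\nu_\ell$. The functions $\phi_{j,k}$ with $|k|\le6dK$ are supported in $[-\Omega,\Omega]$. Therefore the MISE of $\hat f_j$ is at least
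$$\sum_{|k|\le6dK}\mathbb V(\hat\alpha_{j,k})\ge c\,\frac{K^{2\delta+1}\Sigma}{nT}. \tag{6.6}$$

*Conclusion.* The class $\mathcal P$ also contains *i.i.d.* models. For $f=\beta$ we have $q\ge c$ on $[-2d,2d]$, and the argument for (6.5) gives a MISE of at least $cK^{2\delta+1}/n$ for large $K$.

Next take $f=\beta\pm cK^{-s-1/2}\sum_{|k|\le dK}\psi_{j,k}$. Since $\hat f_j$ is orthogonal to the $\psi_{j,k}$, one of the two signs gives a MISE of at least $cK^{-2s}$. For bounded $j$, use a fixed higher level instead.

With (6.6), these bounds prove the claim for $T^2\le K\le\sqrt L$. Since $\Sigma\le\sqrt L$, the bound $cK^{-2s}$ suffices for $K<T^2$, and the bound $cK^{2\delta+1}/n$ suffices for $K>\sqrt L$. $\square$

In the preceding model, the observations in a window carry information on $x$ and $z$ separately, and a nonlinear estimator might use it. In the next one they reveal only $x+z$.

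**Proposition 6.6** *Assume (G3) and fix $Q\ge1$. Let $(L_0,L)$ be admissible, with $L$ large, and let $n\ge L$. Put $K=(n\ln n/\Sigma)^{1/(2s+2\delta+1)}$. If*
$$K\ge n^{1/Q},\qquad K\bar a_{L_0}\le1,\qquad L\le Q\,\Sigma K^s, \tag{6.7}$$
*then $R_n\ge cK^{-2s}$, where $c$ may depend on $Q$.*

**Proof of Proposition 6.6.** Since $\Sigma\ge\kappa/L$, we have $K\le n$. Let $T=C_3\ln n$. We write $F\approx F'$ when $\|F-F'\|_1\le Cne^{-cT}$, with $c$ and $C$ independent of $C_3$. We take $C_3$ so large that all such errors below are at most $n^{-\delta-3}$.

*Step 1: the signal.* Let $w=w_0\star U^{\star J}$, where $w_0$ is a fixed smooth density supported in $[-d,d]$. Put $h=1/(KT)$ and
$$\zeta=c_1\,u_h\star(w\,\mathrm{III}_0-w),\qquad F_x=f_0+\zeta(\cdot-x),\quad|x|\le5d .$$
For small $c_1$, each $F_x$ is a density, by (6.4). Also $\|\zeta\|_1\le C$ and $\|F_x\|_\infty\le CK$.

We have $|\mathcal Fw(t)|\le(T/|t|)^J$ and $2\pi-5>1$. Poisson's formula therefore gives
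$$|\mathcal F\zeta(t)|\le\sum_{l\ne0}|\mathcal Fw(t-2\pi lT)|\le Ce^{-cT},\qquad|t|\le5T.$$
On the other hand, $|\mathcal Ff_0(t)|\le2^{-J}|\mathcal F\beta(t)|$ for $|t|\ge2T$.

We separate these two spectra by a filter. Let $\Theta_0$ be a real, even Schwartz function whose Fourier transform equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. Let $\Theta(y)$ be $T\Theta_0(Ty)e^{-y^2/2}$, normalized to have integral $1$. Then $\mathcal F\Theta$ is proportional to $\mathcal F\Theta_0(\cdot/T)\star\mathcal N_1$. So it is bounded, equals $1+O(e^{-T})$ for $|t|\le2T$, and is $O(e^{-T})$ for $|t|\ge5T$. It follows that
$$f_0\star\Theta\approx f_0,\qquad\zeta\star\Theta\approx0,\qquad\zeta\star\mathcal N_{1/T}\approx0. \tag{6.8}$$
Indeed, Plancherel's identity gives these bounds in $\mathbb L^2$. The Cauchy–Schwarz inequality on $[-T,T]$ and the Gaussian tails outside give them in $\mathbb L^1$.

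*Step 2: the errors.* Let $\rho=e^{-2/T}$, and consider the mutually inverse convolution kernels
$$\Pi=(1-\rho)\sum_{i\ge0}\rho^i\delta_{i/T},\qquad\Pi^{-1}=\frac{\delta_0-\rho\,\delta_{1/T}}{1-\rho}.$$
For Lipschitz $F$,
$$|\Pi^{-1}\star F(y)|\le C\sup_{[y-1/T,\,y]}(|F|+|F'|). \tag{6.9}$$

By (G3), $g=\int_0^\infty\mathcal N_\sigma\,m_\delta(\sigma)d\sigma$, where $m_\delta$ is the chi-square density with $\delta$ degrees of freedom. This density is bounded, since $\delta\ge2$. Write $g=g_1+g_2$, where $g_1$ is the part with $\sigma\le1/T$. Then $g_2$ is the convolution of $\mathcal N_{1/T}$ with a subprobability measure. For $y\ne0$,
$$|g_1'(y)|\le Ce^{-Ty^2/4}\int_0^\infty|y|\sigma^{-3/2}e^{-y^2/(4\sigma)}d\sigma\le Ce^{-Ty^2/4},$$
and $g_1$ satisfies the same bound. By (6.9), $|\Pi^{-1}\star g_1|\le CT^{-1/2}\mathcal N_{4/T}$.

For a small constant $c_2$, set
$$\tilde\xi=(c_2\tau)^{-1}\Pi^{-1}\star g_1+c_T\,\mathcal N_{4/T},$$
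where $c_T\to1$ is chosen so that $\int\tilde\xi=1$. For large $T$, $\tilde\xi$ is a density. Let $\xi$ be $\tilde\xi$ conditioned on $[-d,d]$. Then $\xi\approx\tilde\xi$ and $\xi\le3\mathcal N_{4/T}$. Define
$$\Gamma=c_2(\Pi-\Pi\star\Theta),\qquad G_*=g-\tau\,\Gamma\star\xi,\qquad G_z=G_*+\Gamma\star\delta_z,\quad|z|\le d .$$
The measures $G_*$ and $G_z$ have mass $1$, and the second law in (6.3) is exactly $g$.

They are also nonnegative. For $F\ge0$,
$$e^{|y|}\,\Pi\star F(y)\le\frac2T\sum_{i\ge0}e^{|y-i/T|}F(y-i/T),$$
and the right side is bounded for $F=|\Theta|$ and for $F=\mathcal N_{4/T}$. Thus $|\Gamma\star\xi|$ and the negative part of $\Gamma\star\delta_z$ are at most $Cc_2e^{-|y|}$, with $C$ independent of $c_2$. Since $g(y)\ge ce^{-|y|}$, a small $c_2$ suffices.

By (6.8), $f_0\star\Gamma\approx0$. Moreover
$$G_*\approx g_2-c_2\tau c_T\,\Pi\star\mathcal N_{4/T}+c_2\tau\,\Theta\star\Pi\star\xi,$$
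so (6.8) also gives $\zeta\star G_*\approx0$. We conclude that
$$f_0\star G_*\approx f_0\star G_z\approx F_x\star G_*\approx q_0,\qquad F_x\star G_z\approx q_0+(\zeta\star\Gamma)(\cdot-x-z). \tag{6.10}$$
As $\eta K\le1$, Proposition 6.4 yields (2.3) and (2.4) for every choice of densities $\mu_\ell$ on $[-5d,5d]$.

*Step 3: the hypotheses.* Fix an integer $N_1>\delta$. Let $\vartheta$ be the $N_1$-th derivative of a nonzero smooth function supported in $[0,1]$. For $m_*=\lfloor K/T\rfloor$ and $\omega\in\{0,1\}^{m_*}$, put
$$P_\omega(y)=\sum_{k=0}^{m_*-1}\omega_k\sum_{i\in\mathbb Z}\vartheta\big(K(y-i/T)-k\big),\qquad D_\omega=wP_\omega .$$
The function $P_\omega$ is bounded and $1/T$-periodic, with mean zero. So $\int D_\omega=0$ by (6.4). Take
$$\mu_\ell=\mu_0+\lambda\ell D_\omega,\qquad\lambda=c_3K^{-s}/\Sigma .$$
By (6.7), these are densities for small $c_3$. By (6.3), the signal has density
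$$f_\omega=f_0+\eta\,\zeta\star\mu_0+c_3K^{-s}\,\zeta\star D_\omega .$$
The first two terms have bounded derivatives. The $i$-th derivative of the third is $O(K^{i-s})$, so its wavelet coefficients at level $j$ are $O(2^{-j/2}K^{-s}\min(1,(K2^{-j})^{N_0}))$. Hence $f_\omega\in B^s_{p,r}(M)$, and all these models belong to $\mathcal P$.

By periodicity, $(w\,\mathrm{III}_0)\star D_\omega=w_1P_\omega$, where $w_1=(w\,\mathrm{III}_0)\star w$ is a density on $[-4d,4d]$ with bounded derivative. An integration by parts gives $\|w\star D_\omega\|_\infty\le C/K$. Smoothing by $u_h$ changes $w_1P_\omega$ by at most $ChK=C/T$. Hence
$$\|\zeta\star D_\omega-c_1w_1P_\omega\|_\infty\le C/T.$$
Also, $T^{-1}\sum_iw_1^2(y+i/T)\ge\int w_1^2-C/T\ge c$ for every $y$. So, if $\omega$ and $\omega'$ differ in at least $m_*/8$ places, then $\|w_1(P_\omega-P_{\omega'})\|_2^2\ge cTm_*/K\ge c$, and
$$\|f_\omega-f_{\omega'}\|_2\ge c\,c_3K^{-s}. \tag{6.11}$$
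The Varshamov–Gilbert lemma [13, Lemma 2.9] provides at least $2^{m_*/8}$ words, including $\omega=0$, that are pairwise separated in this way.

*Step 4: the information in the data.* We first show that
$$\|D_\omega\star\xi\|_2\le CK^{-\delta}. \tag{6.12}$$
By periodicity, $\Pi^{-1}\star D_\omega=(\Pi^{-1}\star w)P_\omega$. Let $\tilde w$ be $w$ or $\Pi^{-1}\star w$. By (6.9), its derivatives up to order $N_1$ are bounded. Since $P_\omega$ is $K^{-N_1}$ times the $N_1$-th derivative of a bounded function, integration by parts gives the Sobolev bound $\|\tilde wP_\omega\|_{H^{-N_1}}\le CK^{-N_1}$. Interpolating with $\|\tilde wP_\omega\|_2\le C$ gives $\|\tilde wP_\omega\|_{H^{-\delta}}\le CK^{-\delta}$. Now
$$0\le\mathcal Fg_1(t)\le(1+t^2)^{-\delta/2},\qquad0\le\mathcal F\mathcal N_{4/T}(t)\le CT^{N_1/2}(1+t^2)^{-N_1/2}.$$
This proves (6.12) with $\tilde\xi$ in place of $\xi$. It holds for $\xi$ because $\|\xi-\tilde\xi\|_1\le K^{-\delta}$.

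Let $\mathcal D$ consist of the windows that meet $[1,n]$, the positions of the episodes, and the sum $x+z$ for each of these windows that meets an episode. The individual labels are not included.

From $\mathcal D$, generate independent variables as follows. If $v$ lies in both a window and an episode, whose labels have sum $y$, use the density $F_{5y/6}\star G_{y/6}$. Otherwise use $q_0$. This rule does not depend on $\omega$. By (6.10), it reproduces the law of $(Y_1,\dots,Y_n)$ up to $O(n^{-2})$ in total variation. It therefore suffices to bound the testing error based on $\mathcal D$.

The law of the windows and episodes does not depend on $\omega$. Given them, the recorded sums are independent, with densities $\mu_\ell\star\xi$. The function $D_\omega\star\xi$ is supported in $[-3d,3d]$, where $\mu_0\star\xi\ge c$. The expected number of windows of length $\ell$ that meet $[1,n]$ is at most $2n\nu_\ell$. Bounding each Kullback–Leibler divergence by the chi-square divergence, and using (6.12), we get
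$$\mathrm{KL}(\mathcal D_\omega,\mathcal D_0)\le Cn\sum_\ell\nu_\ell\lambda^2\ell^2K^{-2\delta}=Cc_3^2\,\frac{nK^{-2s-2\delta}}{\Sigma}=Cc_3^2\,\frac K{\ln n}\le CC_3c_3^2\,m_* .$$
For small $c_3$, Fano's inequality [13, Section 2.6] bounds the maximal error probability of every test away from zero. With (6.11), this gives $R_n\ge cK^{-2s}$. $\square$

The last lemma selects suitable scales for an arbitrary sequence $(\bar a_m)$.

**Lemma 6.4** *Let $t_n$ be $\ln n$ or $\ln n/\ln\ln n$, and let $0<\rho\le1/10$. If $A_n/t_n$ is unbounded, there are a nonincreasing sequence $a'\le\bar a$ and pairs $(L_0,L)$, admissible for $a'$, along which*
$$L\to\infty,\qquad a'_{L_0}\le L^{-1+2\rho},\qquad\Sigma/t_L\to\infty .$$
*Here $\Sigma$ is computed from $a'$.*

**Proof of Lemma 6.4.** Let $a'_m=\min(\bar a_m,\ln^2(m+8)/(m+8))$, with partial sums $A'_m$. If the second term gives the minimum for infinitely many $m$, then $A'_m\ge ma'_m\sim\ln^2m$ along these $m$. Otherwise $A'_m=A_m+O(1)$. In both cases $A'_n/t_n$ is unbounded.

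Since $t_{N^{1-\rho}}/t_N\to1-\rho$, a bound $A'_N-A'_{N^{1-\rho}}=O(t_N)$ would iterate to $A'_N=O(t_N)$. So there is a sequence of values $N\to\infty$ along which
$$\frac1{t_N}\sum_{N^{1-\rho}<m\le N}a'_m\to\infty.$$
With $L_0=\lfloor N^{1-\rho}/10\rfloor$, this sum is at most $10\sum_{L_0\le i\le N/10}a'_{10i}$. Let $L$ be the largest $i$ in this range with $a'_{10i}\ge i^{-1-\rho}$. Since $\sum i^{-1-\rho}<\infty$, such an $i$ exists for large $N$, and the larger indices contribute $O(1)$. Hence $\Sigma/t_L\to\infty$.

Finally, $L_0\ge cL^{1-\rho}$. For large $L$, this gives $a'_{L_0}\le L^{-1+2\rho}$ and
$$(La'_{L_0}/L_0)^2\le CL^{-2+6\rho}\le L^{-1-\rho}\le a'_{10L}.\qquad\square$$

### 6.2 Proofs of the main results

**Proof of Theorem 5.1.** Since $A_n=O(n^{1/4})$, Proposition 6.3 applies to the chosen level. For $p\ge2$ and compactly supported $f$, we have $\sum_{l\ge j}\sum_k\beta_{l,k}^2\le C2^{-2js}$. The MISE is therefore at most
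$$C2^{-2js}+C\,\frac{2^{j(2\delta+1)}}n\Big(1+\frac{A_n}{T_n}\Big),$$
and both terms have the stated order. $\square$

**Proof of Theorem 5.2.** (i) If $A_n=O(T_n)$, then $\bar a_n\le A_n/n=O(n^{-3/4})$, and Theorem 5.1 gives $R_n^{\rm lin}=O(n^{-\gamma})$.

Otherwise, apply Lemma 6.4 with $t_n=T_n$ and $\rho=1/10$. Replacing $\bar a$ by $a'$ can only make $\mathcal P$ smaller. Proposition 6.5 then shows that $n^\gamma R_n^{\rm lin}\to\infty$ along $n=2L$.

(ii) The upper bound is Theorem 5.1. For the lower bound, take $L=\lfloor n/2\rfloor$, with $L_0=L$ if $a<1$ and $L_0=\lceil L^{9/10}\rceil$ if $a=1$. For large $n$, the pair is admissible, $\bar a_{L_0}\le L^{-1/2}$, and $1+\Sigma/T_n\asymp1+A_n/T_n$. Proposition 6.5 concludes. $\square$

**Proof of Theorem 5.3.** (i) Suppose that $A_n/\ln n$ is unbounded. Apply Lemma 6.4 with $t_n=\ln n$ and with $\rho$ so small that $1-2\rho>1/s$. Replace $\bar a$ by $a'$. Let $n$ be the least integer such that $n\ln n\ge\Sigma L^{(2s+2\delta+1)/s}$.

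For large $L$ we have $1\le\Sigma\le L$. Hence $n\ge L$, $\ln n\asymp\ln L$ and $K\asymp L^{1/s}$, so (6.7) holds. By Proposition 6.6,
$$n^\gamma R_n\ge c(\Sigma/\ln n)^\gamma\to\infty$$
along this sequence.

(ii) Choose $1<s'<s$ and $0<\rho\le1/10$ with $s'(1-\rho)>1$. Take $L=\lfloor n^{s'/(2s+2\delta+1)}\rfloor$ and $L_0=\lceil L^{1-\rho}\rceil$. For large $n$, the pair is admissible, and
$$\Sigma\asymp(\ln n)^{b+1},\qquad K\asymp\big(n/(\ln n)^b\big)^{1/(2s+2\delta+1)}.$$
The choice of $s'$ and $\rho$ gives (6.7), and Proposition 6.6 applies.

(iii) Let $D=s+s/a+2\delta+1$ and $L_0=L=\lfloor(n\ln n)^{s/(aD)}\rfloor$. For large $n$, the pair is admissible and $L\le n$. Moreover,
$$\Sigma\asymp L^{1-a},\qquad K\asymp(n\ln n)^{1/D},\qquad K\bar a_L\asymp K^{1-s},\qquad L/\Sigma\asymp K^s .$$
So (6.7) holds, and Proposition 6.6 gives $R_n\ge c(n\ln n)^{-2s/D}$. $\square$
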